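\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A short proof of the regret bound for on-line shortest paths
under partial monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker repeatedly selects a path in a directed acyclic graph
whose edge losses are set by an adaptive adversary, and observes only
the losses on the selected edges. Gy\"orgy, Linder, Lugosi, and
Ottucs\'ak gave an algorithm for this game whose per-round regret after
$n$ rounds is, with high probability, of order $1/\sqrt{n}$ and
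polynomial in the size of the graph. A short, self-contained proof of
their theorem is given, for the same algorithm. The main observation is
that the probability reserved for exploration pays, edge by edge and in
every round, for the whole nonlinear part of the exponential update. The
second-order term that occupies most of the usual analysis of the
weights therefore never arises. The resulting bound has one term fewer
than the original and holds for a wider range of parameters.
\end{abstract}

\medskip
\noindent
{\bf Index Terms:} Exponential weights, shortest paths, semi-bandit
feedback, high-probability regret bounds.

\section{Introduction}

A decision maker who acts repeatedly in an unpredictable environment is
commonly judged by its regret, the amount by which its total loss
exceeds that of the best fixed action. When only the loss of the action
taken is observed, one speaks of a \emph{multi-armed bandit problem}.
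For $N$ actions and $n$ rounds, the algorithm Exp3.P of Auer \emph{et
al.}\ \cite{ACFS02} keeps the per-round regret of order $\sqrt{N/n}$, up
to logarithmic factors, with high probability. It combines exponential
weighting with forced exploration and optimistic estimates of the gains.

If the actions are the paths of a graph, then $N$ may be exponential in
the number of edges. Awerbuch and Kleinberg \cite{AK04} and McMahan and
Blum \cite{MB04} obtained bounds polynomial in the size of the graph, at
a slower rate in $n$, observing only the total loss of the selected
path. Gy\"orgy, Linder, Lugosi, and Ottucs\'ak \cite{GLLO07} showed that
if the loss of each selected edge is observed, then an edge-based
version of Exp3.P has both the polynomial dependence and the rate
$1/\sqrt{n}$. This is their main result, \cite[Theorem~1]{GLLO07}.

Their proof follows the standard analysis of Exp3.P, for which see
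Cesa-Bianchi and Lugosi \cite[Chapter~6]{CL06} and the later account of
Bubeck and Cesa-Bianchi \cite[Section~3.2]{BC12}. One checks that the
exponents in the update are at most one, expands to second order, and
bounds the quadratic term by a sum of estimated gains. This sum is
random and may be large. It is therefore compared with the largest
cumulative estimate of a path and moved to the other side of the
inequality, where the sign of the resulting coefficient has to be
checked.

Later work has produced clean analyses of other algorithms. Audibert,
Bubeck, and Lugosi \cite{ABL11,ABL14} treat general combinatorial action
sets by mirror descent and find the optimal rate for this feedback, but
for the pseudo-regret rather than with high probability. Neu
\cite{Neu15} simplifies high-probability bounds for ordinary bandits by
changing the estimates and removing forced exploration. There the
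quadratic term remains, and is controlled by a second application of a
concentration inequality. Maiti \emph{et al.}\ \cite{MFJRF25} build on
this technique to obtain nearly optimal bounds for paths when only the
total loss is observed. None of these results is the theorem of
\cite{GLLO07}, for which we know of no earlier proof essentially
different from the original.

In this paper we prove that theorem without expanding the update to
second order. We show that in each round the logarithm of the total
weight grows by at most a fixed multiple of the gain actually received,
plus a constant (Lemma~\ref{le:weights}). This needs only the convexity
of the exponential function and $1+x\le\exp(x)$, and it replaces all the
steps listed above. To our knowledge this lemma is new, although
offsetting an error term by a negative term is a familiar device in
bandit theory; see, e.g., Lee \emph{et al.}\ \cite{LLWZ20} and Zimmert
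and Lattimore \cite{ZL22}. The other ingredients are known. Following
the total weight and using the estimates as upper confidence bounds are
as in \cite{ACFS02,CL06,GLLO07}, and we prove the confidence bound by
the lower-tail argument for nonnegative random variables found in Maurer
\cite{Mau03}. No result of these works is assumed.

Section~\ref{sec:path} fixes the notation and Section~\ref{sec:bandit}
describes the feedback. The algorithm, the theorem, and the proof are in
Section~\ref{sec:alg}.

\section{The shortest path problem}
\label{sec:path}

Let $E$ be the edge set of a finite directed acyclic graph, and let
$\cP$ be the set of paths from a given source to a given destination.
Paths are regarded as sets of edges. We put $N=|\cP|$ and take $N\ge2$,
since otherwise the regret is zero. As in \cite[Theorem~1]{GLLO07},
every edge lies on some path in $\cP$, and all these paths have the same
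number $K$ of edges. (The latter can be arranged by inserting edges of
loss zero.)

In round $t=1,\ldots,n$, edge $e$ carries a loss $\ell_{e,t}\in[0,1]$,
and the decision maker selects a random path $\bI_t\in\cP$. With
\[
\wh L_n=\sum_{t=1}^n\sum_{e\in\bI_t}\ell_{e,t}
\qquad\text{and}\qquad
L_{\bi,n}=\sum_{t=1}^n\sum_{e\in\bi}\ell_{e,t},
\]
its regret is $\wh L_n-\min_{\bi\in\cP}L_{\bi,n}$.

\section{The multi-armed bandit setting}
\label{sec:bandit}

At the end of round $t$ the decision maker is told $\ell_{e,t}$ for
$e\in\bI_t$ and nothing else. This is now usually called
\emph{semi-bandit} feedback. The losses of round $t$ may be arbitrary
functions of $\bI_1,\ldots,\bI_{t-1}$, and $\EXP_t$ denotes conditional
expectation given these paths. An adversary with its own source of
randomness is covered by conditioning on that source.

\section{The bandit algorithm and its regret}
\label{sec:alg}

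Define the gains $g_{e,t}=1-\ell_{e,t}$ and
$g_{\bi,t}=\sum_{e\in\bi}g_{e,t}$. Fix a set $\cC\subseteq\cP$ of
\emph{covering paths}, that is, paths whose union is $E$. The following
is the algorithm of \cite[Section~4]{GLLO07}.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{center}
THE ALGORITHM OF GY\"ORGY, LINDER, LUGOSI, AND OTTUCS\'AK
\end{center}
\textbf{Parameters:} $\beta,\eta>0$ and $0<\gamma<1$.\\
\textbf{Initialization:} All paths start with weight $w_{\bi,0}=1$.
Write $W_t=\sum_{\bi\in\cP}w_{\bi,t}$. In round $t=1,2,\ldots$
\begin{itemize}
\item[(a)] Draw $\bI_t$ with probabilities
\[
p_{\bi,t}=(1-\gamma)\frac{w_{\bi,t-1}}{W_{t-1}}
+\frac{\gamma}{|\cC|}\IND{\bi\in\cC}.
\]
\item[(b)] For each edge let $q_{e,t}=\sum_{\bi:e\in\bi}p_{\bi,t}$.
\item[(c)] Estimate the gain of each edge by
\[
g'_{e,t}=\frac{g_{e,t}\IND{e\in\bI_t}+\beta}{q_{e,t}}.
\]
\item[(d)] Set
$w_{\bi,t}=w_{\bi,t-1}\exp\bigl(\eta\sum_{e\in\bi}g'_{e,t}\bigr)$.
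\end{itemize}
\end{minipage}}
\end{center}

\begin{theorem}
\label{th:main}
Let $\delta\in(0,1)$, $\beta,\eta>0$, and
$(1+\beta)\eta K|\cC|\le\gamma<1$. Then, with probability at least
$1-\delta$,
\begin{equation}
\label{eq:main}
\frac1n\Bigl(\wh L_n-\min_{\bi\in\cP}L_{\bi,n}\Bigr)
\le K\gamma+\frac{K}{2n\beta}\ln\frac{|E|}{\delta}
+\frac{\ln N}{n\eta}+|E|\beta .
\end{equation}
If $n\ge\max\bigl\{\frac{K}{|E|}\ln\frac{|E|}{\delta},\,
4|\cC|\ln N\bigr\}$, then the parameters
\[
\beta=\sqrt{\frac{K}{n|E|}\ln\frac{|E|}{\delta}},\qquad
\eta=\sqrt{\frac{\ln N}{4nK^2|\cC|}},\qquad
\gamma=2\eta K|\cC|
\]
are admissible, and the right-hand side of \eqref{eq:main} equals
\begin{equation}
\label{eq:tuned}
\frac32\sqrt{\frac Kn}\left(\sqrt{4K|\cC|\ln N}
+\sqrt{|E|\ln\frac{|E|}{\delta}}\,\right).
\end{equation}
\end{theorem}

This contains both statements of \cite[Theorem~1]{GLLO07}. The
hypotheses there are $0<\beta\le1$, $\eta>0$, and
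$2\eta K|\cC|\le\gamma<1/2$, which imply ours. The first bound there is
\eqref{eq:main} with the second term doubled and $2\eta K^2|\cC|$ added.
The second is \eqref{eq:tuned} with $2$ in place of $3/2$.

We write
\[
G_{e,n}=\sum_{t=1}^n g_{e,t},\qquad
G'_{e,n}=\sum_{t=1}^n g'_{e,t},\qquad
\wh G_n=\sum_{t=1}^n g_{\bI_t,t},
\]
and let $G_{\bi,n}$ and $G'_{\bi,n}$ be the sums of $G_{e,n}$ and
$G'_{e,n}$ over $e\in\bi$. The first lemma is the main step. It holds
for every outcome of the random draws.

\begin{lemma}
\label{le:weights}
If $(1+\beta)\eta K|\cC|\le\gamma<1$, then in every round
\[
\ln\frac{W_t}{W_{t-1}}
\le\frac{\eta}{1-\gamma}\bigl(g_{\bI_t,t}+|E|\beta\bigr).
\]
\end{lemma}

\begin{proof}
Put $\pi_{\bi}=w_{\bi,t-1}/W_{t-1}$,
$\pi_e=\sum_{\bi:e\in\bi}\pi_{\bi}$, $q_e=q_{e,t}$, and
$x_e=\eta Kg'_{e,t}\ge0$. Each edge lies on a covering path, and
$q_ex_e\le(1+\beta)\eta K\le\gamma/|\cC|$ by step (c). Hence
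\[
(1-\gamma)\pi_e\le q_e-\frac{\gamma}{|\cC|}
\le q_e(1-x_e)\le q_e\exp(-x_e).
\]
Multiplying by $\exp(x_e)-1\ge0$ gives
\begin{equation}
\label{eq:edge}
(1-\gamma)\pi_e\bigl(\exp(x_e)-1\bigr)
\le q_e\bigl(1-\exp(-x_e)\bigr)\le q_ex_e .
\end{equation}
Step (d) multiplies the weight of path $\bi$ by
$\exp\bigl(\frac1K\sum_{e\in\bi}x_e\bigr)$, which by convexity is at
most $1+\frac1K\sum_{e\in\bi}(\exp(x_e)-1)$. Averaging with the
probabilities $\pi_{\bi}$ and using \eqref{eq:edge}, we get
\[
\ln\frac{W_t}{W_{t-1}}\le\frac{W_t}{W_{t-1}}-1
\le\frac1K\sum_{e\in E}\pi_e\bigl(\exp(x_e)-1\bigr)
\le\frac{\eta}{1-\gamma}\sum_{e\in E}q_e\,g'_{e,t}.
\]
By step (c), the last sum is $g_{\bI_t,t}+|E|\beta$.
\end{proof}

The second lemma is the usual confidence bound, as in
\cite[Lemma~1]{GLLO07}, with the deviation halved.

\begin{lemma}
\label{le:confidence}
For every $\beta>0$, $\delta\in(0,1)$, and $e\in E$,
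\[
\PROB\left[G_{e,n}-G'_{e,n}>\frac1{2\beta}\ln\frac{|E|}{\delta}\right]
\le\frac{\delta}{|E|}.
\]
\end{lemma}

\begin{proof}
The variable $X=g_{e,t}\IND{e\in\bI_t}/q_{e,t}$ is nonnegative, with
$\EXP_tX=g_{e,t}$ and $\EXP_tX^2\le1/q_{e,t}$. Since
$\exp(-y)\le1-y+y^2/2$ for $y\ge0$,
\[
\EXP_t\exp(-2\beta X)\le1-2\beta g_{e,t}+\frac{2\beta^2}{q_{e,t}}
\le\exp\left(-2\beta g_{e,t}+\frac{2\beta^2}{q_{e,t}}\right).
\]
As $g'_{e,t}=X+\beta/q_{e,t}$, this says that
$\EXP_t\exp\bigl(2\beta(g_{e,t}-g'_{e,t})\bigr)\le1$. Successive
conditioning gives $\EXP\exp\bigl(2\beta(G_{e,n}-G'_{e,n})\bigr)\le1$,
and the claim follows by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $W_0=N$ and $W_n\ge\exp(\eta G'_{\bi,n})$ for every path $\bi$.
Summing Lemma~\ref{le:weights} over $t$ therefore gives
\[
(1-\gamma)\left(G'_{\bi,n}-\frac{\ln N}{\eta}\right)
\le\wh G_n+n|E|\beta .
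\]
By Lemma~\ref{le:confidence} and a union bound over the edges, with
probability at least $1-\delta$ all paths satisfy
$G'_{\bi,n}\ge G_{\bi,n}-\frac{K}{2\beta}\ln\frac{|E|}{\delta}$. On this
event, for every $\bi\in\cP$,
\[
\wh L_n-L_{\bi,n}=G_{\bi,n}-\wh G_n
\le\gamma G_{\bi,n}
+(1-\gamma)\left(\frac{K}{2\beta}\ln\frac{|E|}{\delta}
+\frac{\ln N}{\eta}\right)+n|E|\beta ,
\]
where the equality holds because all paths have $K$ edges. Now
$G_{\bi,n}\le Kn$ and $1-\gamma\le1$ give \eqref{eq:main}.

For the stated parameters, the condition on $n$ gives $\beta\le1$ and
$\gamma=\sqrt{|\cC|(\ln N)/n}\le1/2$, so they are admissible. They
satisfy $\frac{\ln N}{n\eta}=2K\gamma$ and
$\frac{K}{n\beta}\ln\frac{|E|}{\delta}=|E|\beta$. The right-hand side of
\eqref{eq:main} is thus $3K\gamma+\frac32|E|\beta$, which is
\eqref{eq:tuned}.
\end{proof}

\section{Conclusions}

The main theorem of \cite{GLLO07} follows, with smaller constants, from
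one deterministic inequality for the weights and one confidence bound
for the edges. The saving comes from the inequality
$q_e\ge(1-\gamma)\pi_e+\gamma/|\cC|$. The original proof uses its two
summands separately: the second bounds the exponents, and the first
converts the weights into sampling probabilities. Used together they
give \eqref{eq:edge}, which leaves no remainder to estimate.

Since the algorithm is unchanged, the efficient implementation in
\cite[Theorem~2]{GLLO07} still applies. The graph plays no part in the
proof, so Theorem~\ref{th:main} holds for any family $\cP$ of
$K$-element sets covering a finite set $E$. The case $K=1$ is Exp3.P in
the form given in \cite{CL06,BC12}.

\begin{thebibliography}{99}

\bibitem{ABL11}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
\newblock Minimax policies for combinatorial prediction games.
\newblock In {\em Proceedings of COLT 2011}. arXiv:1105.4871.

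\bibitem{ABL14}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
\newblock Regret in online combinatorial optimization.
\newblock {\em Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
\newblock The nonstochastic multiarmed bandit problem.
\newblock {\em SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{AK04}
B.~Awerbuch and R.~D. Kleinberg.
\newblock Adaptive routing with end-to-end feedback: distributed
learning and geometric approaches.
\newblock In {\em Proceedings of STOC 2004}, pages 45--53.

\bibitem{BC12}
S.~Bubeck and N.~Cesa-Bianchi.
\newblock Regret analysis of stochastic and nonstochastic multi-armed
bandit problems.
\newblock {\em Foundations and Trends in Machine Learning},
5(1):1--122, 2012.

\bibitem{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

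\bibitem{GLLO07}
A.~Gy\"orgy, T.~Linder, G.~Lugosi, and Gy.~Ottucs\'ak.
\newblock The on-line shortest path problem under partial monitoring.
\newblock {\em Journal of Machine Learning Research}, 8:2369--2403,
2007. Statements are numbered here as in arXiv:0704.1020.

\bibitem{LLWZ20}
C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang.
\newblock Bias no more: high-probability data-dependent regret bounds
for adversarial bandits and MDPs.
\newblock In {\em Advances in Neural Information Processing Systems 33},
2020.

\bibitem{MFJRF25}
A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina.
\newblock Efficient near-optimal algorithm for online shortest paths in
directed acyclic graphs with bandit feedback against adaptive
adversaries.
\newblock arXiv:2504.00461, 2025.

\bibitem{Mau03}
A.~Maurer.
\newblock A bound on the deviation probability for sums of non-negative
random variables.
\newblock {\em Journal of Inequalities in Pure and Applied Mathematics},
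4(1), Article 15, 2003.

\bibitem{MB04}
H.~B. McMahan and A.~Blum.
\newblock Online geometric optimization in the bandit setting against an
adaptive adversary.
\newblock In {\em Proceedings of COLT 2004}, pages 109--123.

\bibitem{Neu15}
G.~Neu.
\newblock Explore no more: improved high-probability regret bounds for
non-stochastic bandits.
\newblock In {\em Advances in Neural Information Processing Systems 28},
pages 3168--3176, 2015.

\bibitem{ZL22}
J.~Zimmert and T.~Lattimore.
\newblock Return of the bias: almost minimax optimal high probability
bounds for adversarial linear bandits.
\newblock In {\em Proceedings of COLT 2022}.

\end{thebibliography}

\end{document}
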